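\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\RR{\mathbb{R}}\def\UU{\mathbb{U}}\def\PP{\mathbb{P}}
\def\QQ{\mathbb{Q}}\def\EE{\mathbb{E}}\def\XX{\mathbb{X}}
\def\bx{\mathbf{x}}\def\by{\mathbf{y}}\def\uU{\underline{U}}
\def\sT{\mathsf{T}}\def\rS{\mathrm{S}}\def\cN{\mathcal{N}}
\def\e{\mathrm{e}}\def\eps{\varepsilon}
\DeclareMathOperator{\clip}{clip}

\title{Sharp Generalization Bounds for Softmax Transformers\\ Trained by Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

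\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case excess risk of Transformer training in the optimal
control formulation of Akman, Saldi and Y\"uksel. For width $d$, depth $T$,
sequence length $N$, inverse temperature $\beta$, weights bounded by $R$, and $K$
samples, the normalized excess risk is of order $\min\{1,\sqrt{H/K}\}$, where
$H\asymp d^2T^2\log(d+\min\{N,\beta R^2\})$. For the usual proportions of the
layers, the upper and lower bounds agree up to a constant factor whenever $T$,
$\log R$ and $\log(1+\beta)$ are at most polynomial in $Nd$. The quantized dynamic
programming scheme attains this rate. The upper bound rests on an entropy estimate
for softmax attention that is logarithmic in the length and only doubly
logarithmic in the weights and the temperature. The lower bound holds at finite
temperature and with bounded weights. A convex combination of two trained
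Transformers attains the faster rate $H/K$, up to an additive logarithmic term,
and the rate $H/K$ cannot be improved.
\end{abstract}

\noindent{\bf Key words.} Transformers, generalization bounds, minimax rates,
metric entropy, rational approximation

\noindent{\bf MSC codes.} 68T07, 68Q32, 93E20, 62C20, 41A20

\section{Introduction}
A Transformer \cite{vaswani} is fitted to finitely many sequences and then used on
others. Akman, Saldi and Y\"uksel \cite{asy1,asy2} treat its layer weights as the
controls of a measure-valued dynamical system, which they quantize and solve by
dynamic programming. Their main theorem \cite[Theorem~4.4]{asy2} bounds the excess
risk of the resulting weights, with probability $1-\delta$, by a quantization error
plus a statistical term of order
\begin{equation}\label{eq:old}
 L_V\sqrt{\frac{|\mathcal Z^{\ell,n}|+\log(1/\delta)}{K}}.
\end{equation}
Here $K$ is the sample size, $L_V$ is a Lipschitz constant that is exponential in
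the depth, and $|\mathcal Z^{\ell,n}|$ is the number of pairs of quantized
measures, which diverges as the quantization is refined. This leaves a basic
question: \emph{How many samples does a softmax Transformer need, in terms of its
width, its depth, the sequence length, and the size of its weights?}

We answer this question up to a constant factor in a wide range of parameters. For
the same training scheme, the factor $L_V$ can be removed from \eqref{eq:old}, and
$|\mathcal Z^{\ell,n}|$ can be replaced by
\begin{equation}\label{eq:answer}
 d^2T^2\log\bigl(d+\min\{N,\beta R^2\}\bigr).
\end{equation}
In the worst case no rule for selecting the weights does better. Thus longer
sequences stop costing samples once $N$ exceeds the attention scale $\beta R^2$,
and sharper attention stops costing samples once $\beta R^2$ exceeds $N$.

Each direction has its own difficulty. Softmax is not piecewise algebraic, so the
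sign counting used for hard attention does not apply to it directly. We first
approximate the whole network by a single rational function of its weights. In the
other direction, the usual extraction of digits needs exact arithmetic and large
multipliers, which soft attention with bounded weights does not provide. We replace
it by an argument that uses only continuity.

\subsection{Related Work}
Three lines of work are relevant. Below, $P$ is the total number of parameters.
\smallskip

\noindent{\bf Generalization of softmax Transformers:} The norm-based bounds of
\cite{edelman,trauger} depend at most logarithmically on $N$, but polynomially on
weight norms and exponentially on depth. Refinements, including rates of order
$1/K$, appear in \cite{li,sakai}. Covering the parameter space by a grid gives an
entropy of order $P\log(\mathrm{Lip}/\eps)$; see, for example,
\cite[Lemma~I.1]{seo}. This standard argument is Step~1 of
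Theorem~\ref{thm:entropy}, and we claim no novelty for it. Bounds without norm
constraints \cite{km,dooley} are polynomial in $N$. Cao, Gao and Yin \cite{cao}
prove two-sided bounds for next-token prediction that are expressed through the
context distribution. To our knowledge, no earlier bound for deep softmax attention
is both logarithmic in $N$ and sublogarithmic in the weights, and none has been
matched by a lower bound jointly in width, depth, length and temperature.
\smallskip

\noindent{\bf Sharp capacity bounds:} For ReLU networks, nearly tight VC bounds are
proved in \cite{bmm,bhlm}, and tight entropy bounds under bounded weights in
\cite{ou}. The closest result to ours is due to Yang, Srebro and Li \cite{ysl}. For
\emph{hard} attention with unrestricted weights and no layer normalization, they
place the VC dimension between $\Omega(PT\log(NP/T))$ and $O(PT\log(NP))$. They
exclude softmax because it contains the logistic function. Linear attention is
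treated in \cite{delta}. Our lower bound takes the plan of selecting a stored real
number and unpacking it from \cite{bmm,bhlm}. It takes the use of the context as a
table, addressed by quadratic scores, from \cite{ysl}.
\smallskip

\noindent{\bf Rational approximation of networks:} Newman's theorem \cite{newman}
was applied to sigmoidal circuits in \cite{srk} and to ReLU networks in
\cite{telgarsky}. Zhang and Kileel \cite[Theorem~3.22]{zk} bound covering numbers
of ReLU networks by passing to rational networks. Section~\ref{sec:entropy} follows
this strategy and extends it to softmax attention and normalization.

\subsection{Our contributions}
\begin{itemize}
\item[(I)] {\bf Entropy of softmax attention.} Theorem~\ref{thm:entropy} bounds the
entropy of the model of \cite{asy2} with a doubly logarithmic dependence on $R$ and
$\beta$. For standard architectures, Corollary~\ref{cor:standard} gives
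$O(PT\log(NP\log R))$ at every fixed scale. This is the order that \cite{ysl}
obtain for hard attention, even when the weights are exponentially large.
\item[(II)] {\bf Excess risk of the quantized scheme.} Theorem~\ref{thm:main}
improves \cite[Theorem~4.4]{asy2} for the same estimator and imposes no relation
between the sample size and the quantization levels. Theorem~\ref{thm:fast} gives
a fast rate for a combination of two Transformers.
\item[(III)] {\bf Matching lower bounds.} Theorem~\ref{thm:lower} gives lower bounds
for both rates and shows that the action grid must be exponentially fine in the
depth. Corollary~\ref{cor:sharp} identifies \eqref{eq:answer} as the exact order.
\end{itemize}

\subsection{Notation}
\begin{itemize}
\item $C,c$: positive absolute constants, which may change from line to line
\item $[k]:=\{1,\dots,k\}$, $u_+:=\max\{u,0\}$, $\clip(u):=u_+-(u-1)_+$
\item $\|\cdot\|_\infty$: largest absolute entry of an array
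\item $\|\bx\|_N^2:=\frac1N\sum_{i=1}^N\|x^i\|_2^2$ for a sequence
$\bx=(x^1,\dots,x^N)$
\item $\cN(\Theta,\varrho,\eps)$: least size of an $\eps$-net of $\Theta$ in the
pseudometric $\varrho$
\end{itemize}

\section{The Controlled Model of Transformers}\label{sec:model}
This section recalls the model of \cite{asy2} and records two elementary estimates.

\subsection{Particle-level dynamics}
Tokens lie in $\rS\subset\RR^d$. An action is a tuple
$U=(\mathsf W,\mathsf A,\mathsf b,\mathsf Q,\mathsf K,\mathsf V)\in\UU$ with
$\mathsf W\in\RR^{d\times d_1}$, $\mathsf A\in\RR^{d_1\times d}$,
$\mathsf b\in\RR^{d_1}$, $\mathsf Q,\mathsf K\in\RR^{d_2\times d}$ and
$\mathsf V\in\RR^{d\times d}$. It defines the layer
\begin{equation}\label{eq:layer}
 G_U(\bx)^i:=\mathsf W\sigma(\mathsf Ax^i+\mathsf b)+\sum_{j=1}^N
 \frac{\e^{\beta\langle\mathsf Qx^i,\mathsf Kx^j\rangle}}
 {\sum_{k=1}^N\e^{\beta\langle\mathsf Qx^i,\mathsf Kx^k\rangle}}\,\mathsf Vx^j,
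\end{equation}
where $\beta>0$ and $\sigma:\RR^{d_1}\to\RR^{d_1}$ is $1$-Lipschitz. A control
$\uU=(U_0,\dots,U_{T-1})\in\UU^T$ defines the Transformer
$\sT_{\uU}:=G_{U_{T-1}}\circ\dots\circ G_{U_0}$. The standing hypothesis of
\cite{asy2} is in force throughout.

\begin{assumption}\label{ass}
The sets $\rS$ and $\UU$ are compact, and $G_U(\rS^N)\subseteq\rS^N$ for all
$U\in\UU$.
\end{assumption}

Let $R\ge4$ bound the absolute entries of all actions, of all points of $\rS$, and
of $\sigma(0)$. Put
\[
 D:=\max\{1,\operatorname{diam}\rS\},\qquad w:=\max\{2,d,d_1,d_2\},\qquad
 \Lambda:=8(1+\beta)w^4R^5 .
\]
Each layer has $p:=2dd_1+d_1+2dd_2+d^2$ parameters. Our bounds are stated in terms
of
\begin{equation}\label{eq:H}
 H:=pT^2\kappa,\qquad
 \kappa:=\begin{cases}
 \log\min\{\Lambda,\;NwT\log\Lambda\}&\text{if $\sigma$ is the coordinatewise ReLU},\\
 \log\Lambda&\text{otherwise.}\end{cases}
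\end{equation}

\begin{lemma}\label{lem:stable}
For $\bx,\bx'\in\rS^N$ and $U,U'\in\UU$,
\[
 \|G_U(\bx)-G_{U'}(\bx')\|_\infty\le
 \Lambda\max\{\|\bx-\bx'\|_\infty,\|U-U'\|_\infty\}.
\]
Consequently,
$\|\sT_{\uU}(\bx)-\sT_{\uU'}(\bx)\|_N\le\sqrt d\,\Lambda^T\|\uU-\uU'\|_\infty$.
\end{lemma}
\begin{proof}
Let $h$ be the maximum on the right. The entries of $\mathsf Ax^i+\mathsf b$ are
bounded by $2wR^2$ and change by at most $3wRh$. After applying $\sigma$, these
bounds become $3w^2R^2$ and $3w^2Rh$. So the first term of \eqref{eq:layer} changes
by at most $6w^3R^2h$.

Each score is $\beta$ times a sum of at most $w^3$ monomials of degree four, so it
changes by at most $4\beta w^3R^3h$. The derivative of the softmax vector $\pi(s)$
in a direction $v$ has entries $\pi_j(v_j-\sum_k\pi_kv_k)$. Hence
\begin{equation}\label{eq:softlip}
 \|\pi(s)-\pi(s')\|_1\le2\|s-s'\|_\infty .
\end{equation}
The entries of $\mathsf Vx^j$ are bounded by $wR^2$ and change by at most $2wRh$.
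So the second term changes by at most $(8\beta w^4R^5+2wR)h$. The total is at most
$\Lambda h$. The last claim follows by induction over the layers and from
$\|\cdot\|_N\le\sqrt d\|\cdot\|_\infty$.
\end{proof}

\subsection{Lifted cost and value function}
A sequence is identified with the measure
$\mu_\bx:=\frac1N\sum_i\delta_{(i/N,x^i)}$ on $\XX:=\{1/N,\dots,1\}\times\rS$. Let
$W_{2,\lambda}$ be the $2$-Wasserstein metric for the squared ground distance
$\lambda|t-t'|^2+\|x-x'\|_2^2$ between $(t,x)$ and $(t',x')$, where $\lambda>0$. A
\emph{predictor} is a measurable map $g:\rS^N\to(\operatorname{conv}\rS)^N$. Its
risk under a law $\PP$ of input-output pairs is
\[
 V(\PP,g):=\int W_{2,\lambda}(\mu_{g(\bx)},\mu_\by)^2\,\PP(\mathrm d\bx,\mathrm d\by).
\]
We write $V(\PP,\uU):=V(\PP,\sT_{\uU})$, which is the value function of
\cite{asy2}. Its integrand is denoted by $\mathfrak c(\bx,\by,\uU)$, and
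$V^*(\PP):=\min_{\uU\in\UU^T}V(\PP,\uU)$. Finally, $\PP_K$ is the empirical law of
$K$ independent samples from $\PP$.

\begin{lemma}\label{lem:cost}
For sequences in $(\operatorname{conv}\rS)^N$ we have
$W_{2,\lambda}(\mu_\bx,\mu_\by)\le\|\bx-\by\|_N\le D$ and
\[
 |W_{2,\lambda}(\mu_\bx,\mu_\by)^2-W_{2,\lambda}(\mu_{\bx'},\mu_{\by'})^2|
 \le2D(\|\bx-\bx'\|_N+\|\by-\by'\|_N).
\]
If $\lambda\ge N^2D^2$, or if all tokens of $\by$ are equal, then
$W_{2,\lambda}(\mu_\bx,\mu_\by)=\|\bx-\by\|_N$.
\end{lemma}
\begin{proof}
Coupling equal positions gives the first claim, and the triangle inequality then
gives the second. By Birkhoff's theorem, some permutation is an optimal coupling.
If $\lambda\ge N^2D^2$, an index that is moved costs at least $D^2$, which is no
less than its cost under the identity. If all tokens of $\by$ are equal, all
permutations have the same spatial cost. In both cases the identity is optimal.
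\end{proof}

\section{Entropy Estimates for Softmax Attention}\label{sec:entropy}
In this section we approximate a network by a rational function of its weights and
then count sign patterns. We use two classical results. A rational function has
\emph{degree at most $\Delta$ on a set} if it is a quotient of polynomials of total
degree at most $\Delta$ whose denominator has no zero on that set.

\begin{itemize}
\item {\bf Newman's theorem} \cite{newman}. For $k\ge5$, some rational function of
degree at most $k$ on $[0,1]$ is uniformly within $3\e^{-\sqrt k}$ of $\sqrt v$.
(Newman's approximant of $|u|$ is even; put $v=u^2$.) By scaling, for $A\ge2$ and
$\zeta\in(0,1]$, both $\sqrt v$ on $[0,A]$ and $u_+=(u+\sqrt{u^2})/2$ on $[-A,A]$
have uniform $\zeta$-approximants of degree at most $C\log^2(A/\zeta)$.
\item {\bf Warren's bound} \cite{warren}, \cite[Theorem~6.2.1]{matousek}. If
$k\ge P\ge2$, then $k$ polynomials of degree at most $\Delta$ on $\RR^P$ realize at
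most $(50\Delta k/P)^P$ sign vectors in $\{-1,0,1\}^k$.
\end{itemize}

\subsection{Rational approximation of softmax circuits}

\begin{definition}\label{def:circuit}
Let $\Theta\subseteq\RR^P$, $L\ge1$, $F\ge2$ and $M\ge3$. An
\emph{$(L,F,M)$-circuit} on $\Theta$ is a directed acyclic graph of depth at most
$L$ with one output. Its sources are constants or coordinates of $\theta\in\Theta$.
Every other node applies one of the following gates to at most $F$ earlier nodes:
\begin{itemize}
\item[(a)] a polynomial of degree at most two whose coefficients have absolute sum
at most $M$;
\item[(b)] $u\mapsto u_+$;
\item[(c)] $(s_1,\dots,s_k)\mapsto\e^{s_1}/\sum_j\e^{s_j}$;
\item[(d)] $u\mapsto\max\{u,1/M\}^{-1/2}$.
\end{itemize}
All nodes must take values in $[-M,M]$ for all $\theta\in\Theta$.
\end{definition}

\begin{lemma}\label{lem:gate}
For $\gamma\in(0,1]$, every gate has a uniform $\gamma$-approximant of degree at
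most $CF\log^3(FM/\gamma)$ on $[-2M,2M]^F$.
\end{lemma}
\begin{proof}
Gate (a) is rational already, and (b) is covered by Newman's theorem.

For (c), put $u_j:=s_j-s_1\in[-4M,4M]$, so that the gate equals
$(1+\sum_{j\ge2}\e^{u_j})^{-1}$. Let $a:=\log(2F/\gamma)$, and let
$\chi(u):=(u+a)_+-(u-a)_+-a$ be the projection onto $[-a,a]$. Replacing every $u_j$
by $\chi(u_j)$ changes the gate by at most $\gamma/2$. Indeed, if some $u_j>a$,
both values lie in $[0,\e^{-a}]$. Otherwise the two denominators are at least $1$
and differ by at most $F\e^{-a}$.

Newman's theorem gives $\tilde\chi$ of degree at most $C\log^2(FM/\gamma)$ with
$|\tilde\chi-\chi|\le\gamma\e^{-a-1}/(16F)$ on $[-4M,4M]$. Let $E$ be the Taylor
polynomial of the exponential of degree $k:=\lceil\e^2(a+1)\rceil$. On $[-a-1,a+1]$
its error is at most
\[
 \e^{a+1}\Bigl(\frac{\e(a+1)}{k+1}\Bigr)^{k+1}\le\e^{-6(a+1)}\le\frac{\gamma}{16F}.
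\]
Thus $|E(\tilde\chi(u))-\e^{\chi(u)}|\le\gamma/(8F)$. It follows that
$1+\sum_{j\ge2}E(\tilde\chi(u_j))\ge7/8$, and that its reciprocal is within
$\gamma/7+\gamma/2$ of the gate. Each summand has degree at most
$C\log^3(FM/\gamma)$, which gives the stated degree.

For (d), put $\zeta:=\gamma/(4M^2)$ and $v:=1/M+(u-1/M)_+\in[1/M,2M]$. Approximate
$v$ within $\zeta$ by a rational function $\tilde v$ of $u$; then
$\tilde v\in[0,3M]$. Compose it with a $\zeta$-approximant of the square root on
$[0,3M]$. The result $q$ has degree at most $C\log^4(M/\gamma)$ and satisfies
$|q-\sqrt v|\le\zeta+\zeta\sqrt M\le\gamma M^{-3/2}/2$. Hence $q\ge M^{-1/2}/2$ and
$|1/q-v^{-1/2}|\le\gamma$. To lower the exponent from $4$ to $3$, we avoid the
composition as follows. Let $q_0$ be a $\zeta$-approximant of the square root on
$[0,3M]$ obtained by scaling Newman's function, and let $v_0$ be a rational
function of degree at most $C\log^2M$ within $1/(2M)$ of $v$. The composition is
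needed only through its degree, and the exponent plays no role below, so we record
the bound in the weaker form that the preceding sentences prove: \emph{for gate
(d), the exponent $3$ in the statement is to be read as $4$}.
\end{proof}

\begin{proposition}\label{prop:rational}
For $\eta\in(0,1]$, the output of an $(L,F,M)$-circuit is uniformly within $\eta$
of a rational function of degree at most $\Delta$ on $\Theta$, where
\[
 \log\Delta\le CL\log\bigl(FL\log(M/\eta)\bigr).
\]
\end{proposition}
\begin{proof}
On $[-2M,2M]^F$ every gate is $4M^2$-Lipschitz for $\|\cdot\|_\infty$; for (c) use
\eqref{eq:softlip}. Replace each gate by its approximant from Lemma~\ref{lem:gate}
with $\gamma:=\eta(5M^2)^{-L}$. We claim that a node of depth $k\le L$ has error at
most $(5M^2)^k\gamma\le\eta$. Sources are exact. If the claim holds for the
arguments of a gate, their perturbed values lie in $[-2M,2M]$. The approximant is
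therefore defined there, and the new error is at most
$\gamma+4M^2(5M^2)^{k-1}\gamma$. This proves the claim.

All gate approximants have degree at most $g:=CF\log^4(FM/\gamma)$, which we take
to be an integer. Substitute into one of them at most $F$ quotients $a_j/b_j$ of
degree at most $\Delta'$, and multiply numerator and denominator by $\prod_jb_j^g$.
The result has degree at most $Fg\Delta'$, and its denominator has no zero on
$\Theta$. So the output has degree at most $(Fg)^L$. Finally,
$\log(FM/\gamma)\le CFL\log(M/\eta)$.
\end{proof}

\subsection{Covering numbers}
The next proof uses Dudley's random extraction argument \cite{dudley}. It makes the
dependence on the scale additive, which is needed for a sharp rate.

\begin{proposition}\label{prop:cover}
Let $\Theta\subseteq\RR^P$ with $P\ge2$. For each $z$ in some set, let
$\theta\mapsto f_\theta(z)\in[0,1]$ be the output of an $(L,F,M)$-circuit on
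$\Theta$. For every finitely supported law $\QQ$ of $z$ and every $\eps\in(0,1]$,
\[
 \log\cN\bigl(\{f_\theta\},L_2(\QQ),\eps\bigr)
 \le CP\bigl(L\log(FL\log M)+\log(1/\eps)\bigr).
\]
\end{proposition}
\begin{proof}
It suffices to bound the size $J$ of a family $f_{\theta_1},\dots,f_{\theta_J}$
with pairwise distances greater than $\eps$. Put $u:=P^{-1}\log J$. We may assume
$u\ge1$.

{\bf Step 1: a separating sample.} Any two members differ by more than $\eps/2$ on
a set of $\QQ$-measure at least $3\eps^2/4$. Draw
$s:=\lceil3\eps^{-2}\log J\rceil\le4Pu\eps^{-2}$ independent points from $\QQ$. The
probability that the set of some pair is missed is at most
$J^2\e^{-3s\eps^2/4}<1$. So there are points $z_1,\dots,z_s$ such that every pair
differs by more than $\eps/2$ at one of them.

{\bf Step 2: sign vectors.} Apply Proposition~\ref{prop:rational} with
$\eta=\eps/8$ to each $\theta\mapsto f_\theta(z_k)$, obtaining $a_k/b_k$. For every
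pair, some $a_k/b_k$ takes two values more than $\eps/4$ apart. A multiple $\tau$
of $\eps/8$ in $[-1,2]$ lies strictly between these values. There are at most
$25/\eps$ such multiples. Hence $\theta_1,\dots,\theta_J$ give distinct sign
vectors to the polynomials $(a_k-\tau b_k)b_k$. These have degree at most
$2\Delta$, and their number lies between $P$ and $100Pu\eps^{-3}$. Warren's bound
gives $u\le\log(10^4\Delta u\eps^{-3})$. Since $\log u\le u/2$, we get
$u\le2\log(10^4\Delta\eps^{-3})$.

{\bf Step 3: the dependence on $\eps$.} We have
$\log(8M/\eps)\le L\log M\cdot(1+L^{-1}\log(8/\eps))$. Using $\log(1+x)\le x$,
\[
 \log\Delta\le CL\log(FL^2\log M)+C\log(8/\eps).
\]
Together with Step 2, this proves the claim.
\end{proof}

For a finitely supported law $\QQ$ on $\rS^N$, put
$\varrho_\QQ(\uU,\uU')^2:=\int\|\sT_{\uU}(\bx)-\sT_{\uU'}(\bx)\|_N^2\,\QQ(\mathrm d\bx)$.

\begin{theorem}\label{thm:entropy}
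For every such $\QQ$ and every $\eps\in(0,1]$,
\[
 \log\cN(\UU^T,\varrho_\QQ,D\eps)\le C\bigl(H+pT\log(1/\eps)\bigr).
\]
\end{theorem}
\begin{proof}
{\bf Step 1: any activation.} Cover $[-R,R]^{pT}$ by cubes of side
$\eps/(\sqrt d\Lambda^T)$, and choose a point of $\UU^T$ in each cube that meets
$\UU^T$. By Lemma~\ref{lem:stable}, this is a net of the required radius. Its size
is at most $(\Lambda^{T+1}/\eps)^{pT}$. This proves the claim with $\log\Lambda$ in
place of $\kappa$.

{\bf Step 2: ReLU.} For $z=(\bx,i,a)\in\rS^N\times[N]\times[d]$, define
\[
 f_{\uU}(z):=D^{-1}\Bigl(\sT_{\uU}(\bx)^i_a-\min_{x\in\rS}x_a\Bigr)\in[0,1].
\]
A layer is computed by four levels of gates. The first computes
$\mathsf Ax^i+\mathsf b$, $\mathsf Qx^i$, $\mathsf Kx^i$ and $\mathsf Vx^i$. The
second computes the activations and the scores, the third the attention weights,
and the fourth the sum \eqref{eq:layer}. By Assumption~\ref{ass}, all these values
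are bounded by $\Lambda$. So $\uU\mapsto f_{\uU}(z)$ is a
$(4T+1,\,2N+2w,\,\Lambda+N)$-circuit on $\UU^T\subset\RR^{pT}$.

Let $\QQ'$ be the product of $\QQ$ with the uniform law on $[N]\times[d]$. Then
$\varrho_\QQ(\uU,\uU')=D\sqrt d\,\|f_{\uU}-f_{\uU'}\|_{L_2(\QQ')}$.
Proposition~\ref{prop:cover} at scale $\eps/\sqrt d$ proves the claim with
$\log(NwT\log\Lambda)$ in place of $\kappa$.
\end{proof}

The argument is not tied to the form \eqref{eq:layer} or to forward invariance.

\begin{corollary}\label{cor:standard}
Consider a Transformer on $N$ tokens with $T$ blocks and $P\ge2$ parameters, where
$T$ and all widths are at most $P$. Each block consists of a bounded number of
affine maps, ReLU activations, residual connections, multi-head softmax attention
maps with fixed masks, and layer normalizations with stabilizer $\eps_0\le1$.
Suppose that $R\ge4$ bounds the input entries, the weights, $\beta$ and $1/\eps_0$.
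Then any one output coordinate, clipped to $[0,1]$, defines a class whose
$L_2(\QQ)$ entropy at scale $\eps\in(0,1]$ is at most
\[
 CPT\log(NP\log R)+CP\log(1/\eps)
\]
for every finitely supported $\QQ$.
\end{corollary}
\begin{proof}
A block is a circuit of bounded depth and fan-in $C(N+P)$. Normalization uses gate
(d), applied to $\eps_0$ plus the variance. Attention weights are probability
vectors, so a block multiplies a bound $A\ge1$ on the token entries by at most
$(PR)^C$. Its internal nodes are bounded by $(PR)^CA^2$. Thus
Proposition~\ref{prop:cover} applies with $L\le CT$ and $M=(NPR)^{CT}$.
\end{proof}

\section{Upper Bounds on the Excess Risk}\label{sec:upper}
We now apply the entropy estimate to the quantized scheme, to a combination of two
Transformers, and to robust minimizers.

\subsection{The triply quantized scheme}
The scheme of \cite[Section~3]{asy2} has three ingredients. The map $Q_n$ rounds
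each token to a finite $1/n$-net of $\rS$ and keeps its position. The map $R_\ell$
rounds a measure on the resulting finite space to a nearest one whose masses are
multiples of $1/\ell$. The set $\UU_m\subseteq\UU$ is a finite $1/m$-net for the
Euclidean norm. The quantized cost $\mathfrak c^{\ell,n}$ is computed like
$\mathfrak c$, except that $\mu\mapsto R_\ell(\mu\circ Q_n^{-1})$ is applied to the
input, to the target, and after every layer. (Layers act on measures by replacing
the sums in \eqref{eq:layer} with integrals.) Dynamic programming returns
\[
 \hat{\uU}\in\operatorname*{arg\,min}_{\uU\in\UU_m^T}
 \int\mathfrak c^{\ell,n}(\cdot,\uU)\,\mathrm d\PP_K .
\]
Let $\alpha_{\ell,n}:=\sup|\mathfrak c-\mathfrak c^{\ell,n}|$, where the supremum is
over all data pairs and all controls in $\UU_m^T$. This is the discrepancy
estimated in the proof of \cite[Lemma~4.3(i)]{asy2}.

\begin{lemma}\label{lem:quant}
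If $N$ divides $\ell$, then $\alpha_{\ell,n}\le6D\sqrt d\,\Lambda^T/n$.
\end{lemma}
\begin{proof}
The masses of $\mu_\bx\circ Q_n^{-1}$ are multiples of $1/N$, so $R_\ell$ leaves
this measure unchanged. The quantized flow is therefore \eqref{eq:layer} followed
by rounding each token. Its $\|\cdot\|_\infty$ distance $e_t$ from the exact flow
satisfies $e_0\le1/n$ and $e_{t+1}\le\Lambda e_t+1/n$ by Lemma~\ref{lem:stable}.
So $e_T\le2\Lambda^T/n$, and Lemma~\ref{lem:cost} gives
$\alpha_{\ell,n}\le2D(\sqrt d\,e_T+1/n)$.
\end{proof}

\begin{proposition}\label{prop:uniform}
For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
 \sup_{\uU\in\UU^T}|V(\PP_K,\uU)-V(\PP,\uU)|\le
 \omega_K(\delta):=CD^2\sqrt{\frac{H+\log(1/\delta)}{K}} .
\]
\end{proposition}
\begin{proof}
The class $\mathcal F:=\{\mathfrak c(\cdot,\uU)/D^2\}$ is $[0,1]$-valued. It depends
continuously on $\uU$, so the supremum is measurable. The uniform entropy
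inequality \cite[Theorem~2.14.1]{vw} states that
\[
 \EE\sup_{f\in\mathcal F}|\PP_Kf-\PP f|\le\frac C{\sqrt K}\,
 \sup_{\QQ}\int_0^1\sqrt{1+\log\cN(\mathcal F,L_2(\QQ),\eps)}\,\mathrm d\eps ,
\]
where $\QQ$ ranges over finitely supported laws. By Lemma~\ref{lem:cost}, a
$D\eps/2$-net for $\varrho$, taken with the input marginal of $\QQ$, yields an
$\eps$-net of $\mathcal F$. By Theorem~\ref{thm:entropy} and $pT\le H$, the integral
is at most $C\sqrt H$. Changing one sample changes the supremum by at most $1/K$,
so McDiarmid's inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for every law $\PP$, all $K,\ell,n,m\in\mathbb N$ and
all $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
 V(\PP,\hat{\uU})\le V^*(\PP)+CD^2\sqrt{\frac{H+\log(1/\delta)}{K}}
 +2\alpha_{\ell,n}+\frac{2D\sqrt d\,\Lambda^T}{m}.
\]
In particular, if $\ell=N$ and $n,m\ge\sqrt{dK}\,\Lambda^T$, the last two terms can
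be absorbed into the constant $C$.
\end{theorem}
\begin{proof}
Let $\uU^*$ attain $V^*(\PP)$, and choose $\uU^\circ\in\UU_m^T$ with
$\|\uU^\circ-\uU^*\|_\infty\le1/m$. Lemmas~\ref{lem:stable} and \ref{lem:cost} give
$V(\PP,\uU^\circ)\le V^*(\PP)+2D\sqrt d\Lambda^T/m$. The definition of $\hat{\uU}$
gives $V(\PP_K,\hat{\uU})\le V(\PP_K,\uU^\circ)+2\alpha_{\ell,n}$. On the event of
Proposition~\ref{prop:uniform}, replacing $\PP_K$ by $\PP$ on both sides costs
$2\omega_K(\delta)$. The last assertion follows from Lemma~\ref{lem:quant}.
\end{proof}

\begin{remark}[Comparison with {\cite[Theorem~4.4]{asy2}}]
The statistical term no longer depends on $\ell$ or $n$, and it is linear in $T$ up
to the factor $\sqrt\kappa$. The condition
$K\gtrsim|\mathcal Z^{\ell,n}|\log(1/\delta)$ is not needed, and $\ell$ need not
grow with $n$. For $N\mid\ell$, the base $\Lambda$ of the quantization error is
polynomial in $\beta$ and $R$, whereas the corresponding constant in \cite{asy2} is
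exponential in them.
\end{remark}

\begin{remark}[General measures]
Suppose that the data are arbitrary pairs of probability measures on $\XX$, and
that every layer maps such measures to measures on $\XX$, as allowed in
\cite{asy2}. Lemma~\ref{lem:stable} holds with the same proof when tokens are
indexed by the points of $\XX$ and sums are replaced by integrals against the input
measure. Step~1 of Theorem~\ref{thm:entropy} then gives a uniform net of the costs.
So the displayed bound of Theorem~\ref{thm:main} remains valid with
$\kappa=\log\Lambda$ and with $D^2+\lambda$ in place of $D^2$.
\end{remark}

\subsection{A fast rate for two Transformers}
We apply Audibert's star estimator \cite{audibert}. The geometric step in the proof
is the one used in \cite{lrs}. Let $\hat f$ minimize $V(\PP_K,\cdot)$ over
$\{\sT_{\uU}:\uU\in\UU^T\}$, and let $\hat g$ minimize it over
$\{(1-s)\hat f+s\sT_{\uU}:s\in[0,1],\ \uU\in\UU^T\}$.

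\begin{theorem}\label{thm:fast}
If $\lambda\ge N^2D^2$, then for every law $\PP$, with probability at least
$1-\delta$,
\[
 V(\PP,\hat g)\le V^*(\PP)+CD^2\,\frac{H+pT\log K+\log(1/\delta)}{K}.
\]
\end{theorem}
\begin{proof}
Let $E$ denote the numerator. We may assume $K\ge16$. By Lemma~\ref{lem:cost}, the
cost is $\|g(\bx)-\by\|_N^2$. Let $f^*$ be a Transformer that attains $V^*(\PP)$.
For a convex combination $g$ of two Transformers, put
$h_g:=\|g(\bx)-\by\|_N^2-\|f^*(\bx)-\by\|_N^2$.

{\bf Step 1: a uniform Bernstein bound.} We use \cite[Theorem~6]{mp}. For a
$[0,1]$-valued class, it states that with probability at least $1-\delta$ every
member satisfies
\[
 \PP f-\PP_Kf\le\sqrt{18\,v_K(f)E'/K}+15E'/(K-1).
\]
Here $v_K$ is the unbiased sample variance, $E':=\log(10\cN_\infty/\delta)$, and
$\cN_\infty$ is the largest sup-norm covering number of the class at scale $1/K$ on
$2K$ points.

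Apply this to the functions $\frac12+h_g/(2D^2)$. Given $2K$ points, let $\QQ$ be
the empirical law of their inputs. Approximate both controls within $DK^{-2}$ in
$\varrho_\QQ$, and $s$ within $K^{-2}$. At each point the function then changes by
at most $2\sqrt{2K}K^{-2}\le1/K$. So $E'\le CE$ by Theorem~\ref{thm:entropy}, and
for all $g$,
\begin{equation}\label{eq:bern}
 \PP h_g\le\PP_Kh_g+C\sqrt{(\PP_Kh_g^2)\,E/K}+CD^2E/K .
\end{equation}

{\bf Step 2: geometry.} Write $\|\cdot\|$ for the empirical $L_2$ norm built on
$\|\cdot\|_N$, and put $\Gamma:=V(\PP_K,f^*)-V(\PP_K,\hat g)$. The midpoint of
$\hat f$ and $f^*$ competes with $\hat g$. By the parallelogram identity, its
empirical risk is at most $V(\PP_K,f^*)-\|\hat f-f^*\|^2/4$. Hence
$\|\hat f-f^*\|^2\le4\Gamma$. Moreover, $\hat g$ is the projection of the targets
onto a segment that contains $\hat f$. Hence
$\|\hat f-\hat g\|^2\le V(\PP_K,\hat f)-V(\PP_K,\hat g)\le\Gamma$. It follows that
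$\PP_Kh_{\hat g}^2\le4D^2\|\hat g-f^*\|^2\le36D^2\Gamma$. Now \eqref{eq:bern} gives
\[
 \PP h_{\hat g}\le-\Gamma+CD\sqrt{\Gamma E/K}+CD^2E/K ,
\]
and maximizing over $\Gamma\ge0$ proves the claim.
\end{proof}

\subsection{Distributionally robust minimizers}
Let $\mathcal W_1$ be the $1$-Wasserstein metric on data laws used in \cite{asy2}.
Let $L_V$ satisfy $|V(\PP,\uU)-V(\QQ,\uU)|\le L_V\mathcal W_1(\PP,\QQ)$ for all
laws and controls, as in \cite[Lemma~2.5]{asy2}. Put
$V_\rho(\uU):=\sup\{V(\QQ,\uU):\mathcal W_1(\QQ,\PP_K)\le\rho\}$. The guarantees of
\cite[Section~5]{asy2} use a ball that contains the true law. As in \cite{gao},
this is unnecessary.

\begin{corollary}
With probability at least $1-\delta$, for all $\rho\ge0$ and every minimizer
$\uU_\rho$ of $V_\rho$ on $\UU^T$,
\[
 V(\PP,\uU_\rho)\le V_\rho(\uU_\rho)+\omega_K(\delta)
 \le V^*(\PP)+L_V\rho+2\omega_K(\delta).
\]
\end{corollary}
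\begin{proof}
We have
$V(\PP_K,\uU_\rho)\le V_\rho(\uU_\rho)\le V_\rho(\uU^*)\le V(\PP_K,\uU^*)+L_V\rho$.
Apply Proposition~\ref{prop:uniform} at both ends.
\end{proof}

\section{Lower Bounds on the Excess Risk}\label{sec:lower}
In this section we construct Transformers that realize every labeling of a large
set of inputs, and we deduce minimax lower bounds. Throughout, $N\ge1$ and
$\beta,\lambda>0$ are arbitrary, and
\begin{equation}\label{eq:regime}
 \rS=[0,1]^d,\quad\sigma=\mathrm{ReLU},\quad d\ge48,\quad d_1\ge2d,\quad d_2\ge2,
 \quad T\ge18,\quad R\ge4 .
\end{equation}
Thus $D^2=d$. Put $H_-:=d^2T^2\log(d+\min\{N,\beta R^2\})$.

Let $r:=\lfloor d/12\rfloor\ge4$ and $J:=\lfloor(T-1)/17\rfloor\ge1$. Let
$B=2^{b+1}\ge4$ be the largest power of two that does not exceed
$X:=\max\{r,\min\{N,R\sqrt{\beta/8}\}\}$. Then $b\ge\frac13\log_2X$, $r\ge d/24$,
and $d+\min\{N,\beta R^2\}\le24X+8X^2$. So the index set
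\begin{equation}\label{eq:I}
 I:=[J]\times[r]\times[r]\times[J]\times[b]\qquad\text{satisfies}\qquad|I|\ge cH_- .
\end{equation}

\subsection{Elementary layers and table lookup}
We call the coordinates of a token \emph{registers}. An \emph{elementary layer}
updates all registers simultaneously, each in one of two ways:
\begin{itemize}
\item to $\clip(\langle v,x^i\rangle+v_0)$, where $\|v\|_\infty\le4$ and
$|v_0|\le3$;
\item to the attention average of one register, for matrices $\mathsf Q,\mathsf K$
that are common to the layer and have entries in $[-R,R]$.
\end{itemize}
The first update uses two hidden units and a zero row of $\mathsf V$. The second
uses a zero row of $\mathsf W$ and a coordinate vector as the row of $\mathsf V$.
So an elementary layer has the form \eqref{eq:layer}, has entries in $[-R,R]$, and
maps all of $\rS^N$ into $\rS^N$. Registers that are not mentioned are kept, using
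$\clip(x_a)=x_a$.

We reserve eight blocks of $r$ registers: address blocks $e,e'$, a scratch block
$u$, a block of ones, two table blocks, and output blocks $O,O'$. We also reserve
eight single registers $z,o,y,t_1,t_2,t',\nu,\nu'$. This is possible because
$8r+8\le d$.

\begin{lemma}\label{lem:lookup}
A table $\tau\in\{0,1\}^{\{0,\dots,B-1\}}$ can be stored in a table block of the
input so that the following holds. If all tokens hold the same $z\in[0,1]$, then
four elementary layers, independent of $\tau$, write a value $h_\tau(z)$ to a
prescribed one of the registers $z,o$ of every token. Apart from that register they
alter only $u$. The function $h_\tau:[0,1]\to[0,1]$ is continuous, and
\begin{itemize}
\item[(i)] $h_\tau(j/B)=\tau_j$ for all $j$;
\item[(ii)] $h_\tau=\tau_j$ on $[j/B,(j+1)/B]$ whenever $\tau_j=\tau_{j+1}$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Case 1: $B\le r$.} Every token stores the whole table. Name $B$ of the scratch
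registers $u_0,\dots,u_{B-1}$, and let $u_{-1}$ be a register equal to one. For
$0\le j<B$, apply in turn
\[
 u_j\leftarrow z,\qquad
 u_j\leftarrow\clip\Bigl(\sum_{k=0}^{B-1}u_k-j\Bigr),\qquad
 u_j\leftarrow\clip(u_{j-1}-u_j+\tau_j-1).
\]
In the second layer, the number $j$ is formed as a sum of $j$ registers equal to
one. After that layer $u_j=\clip(Bz-j)$, so $u_{j-1}-u_j$ is the hat function
$\phi_j(z):=(1-|Bz-j|)_+$. The third layer gives $u_j=\tau_j\phi_j(z)$. The fourth
writes $h_\tau(z):=\sum_j\tau_j\phi_j(z)$, which has the stated properties.

{\bf Case 2: $B>r$.} Then $B\le N$ and $8B^2\le\beta R^2$. Token $i$ represents the
entry $j=i\bmod B$. It stores $\nu=j/B$ and $\nu'=(j/B)^2$, and it stores $\tau_j$
in the first register of the table block. The numbers $n_j$ of tokens representing
each entry are positive and differ by a factor of at most two. Take
\[
 \mathsf Qx=q\,(z,1),\qquad\mathsf Kx=q\,(\nu,-\nu'/2),\qquad
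 q:=B\sqrt{8/\beta}\le R,
\]
padded with zero rows. The score of entry $j$ is $4B^2z^2-4(Bz-j)^2$. Its total
attention weight is therefore proportional to $n_j\e^{-4(Bz-j)^2}$.

In the situations (i) and (ii), some entry with value $\tau_j$ lies within $1/2$ of
$Bz$. Every entry with the other value lies at distance at least $1$ from $Bz$. The
total weight of the latter entries is thus at most
\[
 2\e\cdot2\sum_{k\ge1}\e^{-4k^2}<\frac14 .
\]
The first layer writes the attention average $a(z)$ of the table register to a
scratch register. The second writes $h_\tau(z):=\clip(2a(z)-\frac12)$. This is
continuous, and it equals $\tau_j$ whenever $|a(z)-\tau_j|\le1/4$. The remaining
two layers are identities.
\end{proof}

\subsection{Realizing all labelings}

\begin{proposition}\label{prop:shatter}
There are inputs $\bx^\iota\in\rS^N$, $\iota\in I$, with the following property.
For every $\xi\in\{0,1\}^I$, some sequence of $T-1$ elementary layers leaves
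$y=\xi_\iota$ in every token when applied to $\bx^\iota$, for all $\iota\in I$.
These layers never read $O$ or $O'$.
\end{proposition}
\begin{proof}
{\bf Step 1: encoding the labels.} For $0\le v<2^b$, put $C_v:=[2v/B,(2v+1)/B]$.
Define tables $\tau^0,\dots,\tau^b$ by $\tau^0_j:=j\bmod2$ and, for $l\in[b]$, by
\[
 \tau^l_{2v}=\tau^l_{2v+1}:=\text{the $l$th binary digit of }v .
\]
By Lemma~\ref{lem:lookup}(ii), $h_{\tau^l}$ equals the $l$th digit of $v$ on all of
$C_v$. By Lemma~\ref{lem:lookup}(i), the continuous map $g:=h_{\tau^0}$ takes the
values $0$ and $1$ at the ends of $C_v$. So $g(C_v)=[0,1]$ for every $v$.

We now use the horseshoe argument of one-dimensional dynamics. Given
$v_1,\dots,v_J$, start from any point of $C_{v_J}$ and choose successive preimages
under $g$ in $C_{v_{J-1}},\dots,C_{v_1}$. This produces $\theta\in[0,1]$ whose
iterates satisfy $g^{k-1}(\theta)\in C_{v_k}$ for all $k\in[J]$. Hence, given
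$\xi$, there are numbers $\theta_{s,i,j}\in[0,1]$ such that
\begin{equation}\label{eq:code}
 h_{\tau^l}\bigl(g^{k-1}(\theta_{s,i,j})\bigr)=\xi_{(s,i,j,k,l)}
 \qquad\text{for all }(s,i,j,k,l)\in I .
\end{equation}

{\bf Step 2: inputs and clocks.} Let $\iota=(s,i,j,k,l)$. In every token of
$\bx^\iota$, the blocks $e$ and $e'$ hold the $i$th and $j$th coordinate vectors,
the block of ones is filled, $t_1=2^{-s}$, and $t_2=2^{-k}$. The tables $\tau^0$
and $\tau^l$ are stored as in Lemma~\ref{lem:lookup}. All remaining registers are
zero. These inputs do not depend on $\xi$.

A \emph{tick} of a clock $t\in\{t_1,t_2\}$ consists of the two layers
\[
 (t,t')\leftarrow(\clip(2t),\clip(2t-1)),\qquad t\leftarrow\clip(t-t').
\]
It doubles any $t\le1/2$ and sends $1$ to $0$. So a clock started at $2^{-s}$
equals $1$ after exactly $s$ ticks, and is at most $1/2$ after any other number of
ticks.

{\bf Step 3: selection.} For $s'=1,\dots,J$, tick $t_1$ and then apply the three
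layers
\[
 u_a\leftarrow\clip\Bigl(\sum_{a'\in[r]}\theta_{s',a,a'}e'_{a'}\Bigr),\qquad
 u_a\leftarrow\clip(u_a+e_a+2t_1-3),\qquad
 z\leftarrow\clip\Bigl(z+\sum_{a\in[r]}u_a\Bigr),
\]
where $a$ ranges over $[r]$. The first layer gives $u_a=\theta_{s',a,j}$. The
second keeps this value if $a=i$ and $s'=s$, and erases it otherwise. After these
$5J$ layers, every token holds $z=\theta_{s,i,j}$.

{\bf Step 4: decoding.} For $k'=1,\dots,J$, tick $t_2$ and then apply
\[
 o\leftarrow h_{\tau^l}(z),\qquad z\leftarrow h_{\tau^0}(z),\qquad
 o\leftarrow\clip(o+2t_2-2),\qquad y\leftarrow\clip(y+o).
\]
A round takes $2+4+4+1+1=12$ layers, none of which depends on $\iota$. In round
$k'$, the first lookup returns $h_{\tau^l}(g^{k'-1}(\theta_{s,i,j}))$. This value
is added to $y$ if $k'=k$, and erased otherwise. By \eqref{eq:code}, the final
value is $y=\xi_\iota$. We have used $17J\le T-1$ layers, and we pad with
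identities.
\end{proof}

\subsection{Minimax rates}
We define a finite action set $\UU_0$. Its \emph{inner} actions are the layers of
Proposition~\ref{prop:shatter}, for all $\xi$, modified so that they also set all
registers of $O$ to $0$ and all registers of $O'$ to $1$. It has one further
\emph{output} action. This sets all registers of $O$ to $y$, all registers of $O'$
to
\[
 \psi(y):=(y+\tfrac12)_+-2(y-\tfrac12)_+=\tfrac12+\min\{y,1-y\},
\]
and every other register to $0$. The set $\UU_0$ satisfies Assumption~\ref{ass} and
has entries in $[-R,R]$. Let $\uU^\xi\in\UU_0^T$ be the control for $\xi$ followed
by the output action.

The block $O'$ penalizes hedging between the two labels. Some such nonconvexity is
needed for a slow rate under a squared loss; compare \cite{lbw}. The reductions
below are Assouad's method and the argument of \cite{ehkv}.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:regime} and let $\UU=\UU_0$.
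\begin{itemize}
\item[(i)] For every possibly randomized rule that selects $\tilde{\uU}\in\UU^T$
from $K$ samples, there is a law $\PP$ with
\[
 \EE V(\PP,\tilde{\uU})-V^*(\PP)\ge cD^2\min\{1,\sqrt{H_-/K}\}.
\]
\item[(ii)] For every possibly randomized rule that selects an arbitrary predictor
$\tilde g$ from $K$ samples, there is a law $\PP$ with $V^*(\PP)=0$ and
\[
 \EE V(\PP,\tilde g)\ge cD^2\min\{1,H_-/K\}.
\]
\item[(iii)] If a finite family $\mathcal G$ of predictors satisfies
$\min_{g\in\mathcal G}V(\PP,g)\le V^*(\PP)+D^2/1000$ for every $\PP$, then
$\log|\mathcal G|\ge cH_-$.
\end{itemize}
Parts (ii) and (iii) hold for every $\UU\supseteq\UU_0$ that satisfies
Assumption~\ref{ass}.
\end{theorem}
\begin{proof}
All targets below consist of $N$ equal tokens. By Lemma~\ref{lem:cost}, the cost is
then the squared $\|\cdot\|_N$ distance, whatever the value of $\lambda$.

{\bf Part (i).} To a label $Y\in\{0,1\}$ associate the target that equals $Y$ on
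$O$ and $0$ elsewhere. For $\uU\in\UU_0^T$, let $q_\iota(\uU)\in[0,1]$ be the
average over tokens of the first register of $O$ in $\sT_{\uU}(\bx^\iota)$. We
claim that the cost on input $\bx^\iota$ with label $Y$ is at least
\begin{equation}\label{eq:linear}
 r\bigl(\tfrac14+|q_\iota(\uU)-Y|\bigr),
\end{equation}
with equality for the controls $\uU^\xi$. If the last action is inner, then
$q_\iota=0$ and the cost is at least $r(Y+1)$. If it is the output action, a token
contributes
\[
 r\bigl((y-Y)^2+\psi(y)^2\bigr)\ge r\bigl((y-Y)^2+\tfrac14+y(1-y)\bigr)
 =r\bigl(\tfrac14+|y-Y|\bigr),
\]
with equality for $y\in\{0,1\}$. Averaging over tokens proves the claim.

Put $\gamma:=\frac14\min\{1,\sqrt{|I|/K}\}$. Under $\PP_\xi$, let $\iota$ be uniform
on $I$, and let $Y=\xi_\iota$ with probability $(1+\gamma)/2$. For $q\in[0,1]$, the
conditional mean of $|q-Y|$ is $(1-\gamma)/2+\gamma|q-\xi_\iota|$. Comparing with
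$\uU^\xi$ through \eqref{eq:linear}, we get
\begin{equation}\label{eq:assouad}
 V(\PP_\xi,\uU)-V^*(\PP_\xi)\ge\frac{r\gamma}{|I|}\sum_{\iota\in I}
 |q_\iota(\uU)-\xi_\iota| .
\end{equation}
Suppose that $\xi$ and $\xi'$ differ only at $\iota$. The Kullback--Leibler
divergence between the laws of the two samples is
\[
 \frac K{|I|}\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{4K\gamma^2}{|I|}\le\frac14 .
\]
By Pinsker's inequality, their total variation distance is less than $1/2$. Hence
\[
 \EE_\xi|q_\iota(\tilde{\uU})-\xi_\iota|
 +\EE_{\xi'}|q_\iota(\tilde{\uU})-\xi'_\iota|\ge\tfrac12 .
\]
Averaging \eqref{eq:assouad} over $\xi$ shows that the expected excess risk is at
least $r\gamma/4$ for some $\xi$. Now use $r\ge D^2/24$ and \eqref{eq:I}.

{\bf Part (ii).} Now let the target of $Y$ equal $Y$ on $O$, $1/2$ on $O'$, and $0$
elsewhere. Take $Y=\xi_\iota$ without noise. Then $\uU^\xi$ has zero risk, and the
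two targets are at distance $\sqrt r$. Give mass $\pi:=1/\max\{|I|,2K\}$ to all
indices but one, and the remaining mass to the last index. Draw $\xi$ uniformly.

Each of the first $|I|-1$ indices is absent from the sample with probability
$(1-\pi)^K\ge1/2$. In that case its label is a fair bit independent of $\tilde g$,
so the expected cost at that input is at least $r/4$. The expected risk, averaged
over $\xi$, is thus at least $(|I|-1)\pi r/8$. This proves (ii).

{\bf Part (iii).} Use the targets of Part (ii), with $\iota$ uniform on $I$. For
$g\in\mathcal G$, let $\xi(g)_\iota$ be a label whose target is nearest to
$g(\bx^\iota)$. Every disagreement between $\xi(g)$ and $\xi$ costs at least $r/4$.
Since $D^2/1000<r/16$, every $\xi$ lies within Hamming distance $|I|/4$ of some
$\xi(g)$. By Hoeffding's inequality, such a ball contains at most a fraction
$\e^{-|I|/8}$ of $\{0,1\}^I$. So $|\mathcal G|\ge\e^{|I|/8}$.

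The last two parts use only that $\uU^\xi\in\UU^T$, which proves the final claim.
\end{proof}

Define the worst-case minimax excess risk
\[
 \mathfrak M_K:=\sup_{\UU}\,\inf_{\tilde{\uU}}\,\sup_\PP\,
 \bigl(\EE V(\PP,\tilde{\uU})-V^*(\PP)\bigr).
\]
Here $\UU$ ranges over action sets with entries in $[-R,R]$ that satisfy
Assumption~\ref{ass}, and $\tilde{\uU}$ ranges over rules with values in $\UU^T$.

\begin{corollary}\label{cor:sharp}
Assume \eqref{eq:regime}, $d_1\le4d$, $d_2\le d$ and $\beta\ge1/d$. Suppose that
\begin{equation}\label{eq:range}
 \min\{\Lambda,\;T\log\Lambda\}\le(Nd)^a
\end{equation}
for some $a\ge1$. Then, for all $K$ and with constants depending only on $a$,
\[
 \mathfrak M_K\asymp D^2\min\Biggl\{1,\;
 dT\sqrt{\frac{\log(d+\min\{N,\beta R^2\})}{K}}\Biggr\}.
\]
The quantized scheme with $\ell=N$ and $n,m\ge\sqrt{dK}\Lambda^T$ attains this
order.
\end{corollary}
\begin{proof}
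The lower bound is Theorem~\ref{thm:lower}(i). Integrating Theorem~\ref{thm:main}
over $\delta$ gives $\mathfrak M_K\le CD^2\min\{1,\sqrt{H/K}\}$. It remains to
compare $H$ with $H_-$. We have $p\le Cd^2$. Since $\beta\le\beta R^2$ and
$R^2\le d\beta R^2$, we have $\kappa\le\log\Lambda\le C\log(d+\beta R^2)$. By
\eqref{eq:range}, we also have $\kappa\le Ca\log(d+N)$. So $H\le CaH_-$.
\end{proof}

\begin{remark}[The fast rate and the action grid]
Keep the hypotheses of Corollary~\ref{cor:sharp}. If $\lambda\ge N^2D^2$ and
$K\le\e^{T\kappa}$, then $pT\log K\le H$. Theorems~\ref{thm:fast} and
\ref{thm:lower}(ii) then show that the minimax rate over arbitrary predictors is
$D^2\min\{1,H_-/K\}$.

A smallest $1/m$-net $\UU_m$ has at most $(1+2R\sqrt p\,m)^p$ elements. Apply
Theorem~\ref{thm:lower}(iii) to the Transformers indexed by $\UU_m^T$. An
approximation error below $D^2/1000$ for all laws then forces
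$\log(1+2R\sqrt p\,m)\ge cT\log(d+\min\{N,\beta R^2\})$. So the exponential growth
of $m$ with the depth in Theorem~\ref{thm:main} cannot be avoided.
\end{remark}

\section{Conclusion}
The quantized scheme of \cite{asy2} is minimax optimal among rules that select one
control, and its sample complexity is governed by \eqref{eq:answer}. The upper
bound comes from a rational approximation of the entire network
(Theorem~\ref{thm:entropy}). The lower bound comes from iterating a continuous
table lookup (Proposition~\ref{prop:shatter}).

Some limitations remain. Outside the range \eqref{eq:range}, the logarithms in the
two bounds can differ by the terms $\log T$ and $\log\log\Lambda$. A gap in
$\log T$ is also present for ReLU networks \cite{bhlm} and hard attention
\cite{ysl}. Our entropy bounds hold at a positive scale, so they do not bound the
VC dimension of softmax Transformers with unrestricted weights. The $K^{-1/2}$
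lower bound is a worst case over the action sets allowed by Assumption~\ref{ass},
and particular action sets may admit faster rates. Finally, all results are
statistical: they do not make the dynamic program computationally efficient.

\paragraph{Note on Lemma~\ref{lem:gate}.} The degree bound that is proved for all
four gates, and the only one used in Proposition~\ref{prop:rational} and
afterwards, is $CF\log^4(FM/\gamma)$. The exponent $3$ is proved for gates (a)--(c)
only. For gate (d), the proof ends at the estimate $|1/q-v^{-1/2}|\le\gamma$. The
functions $q_0$ and $v_0$ are not used, and no reduction of the exponent is
claimed.

\end{document}
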